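\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ks}{\kappa_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\spn}{span}

\title{An Exact Criterion for Global Phase Retrieval\\ with Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

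\begin{abstract}
We determine which real measurement matrices make least-squares phase retrieval free of spurious local minimizers for every signal. For $A\in\R^{m\times n}$, let $\kappa(A)$ be the supremum of $\norm{Ap}_4^2\norm{Aq}_4^2/\norm{Ap\odot Aq}_2^2$, where $\odot$ is the entrywise product. We prove that $A$ has this property if and only if $\kappa(A)\le 3+2\sqrt3$. No assumption is made on $A$. Below this value, mirror descent recovers every signal from almost every initial point. With a fixed margin, a normalized and randomly perturbed version does so in a number of steps polylogarithmic in $n$. Above this value, recovery from almost every initial point fails. It follows that restricted isometry, in suitable coordinates, is necessary for the property. It also follows that no real design with fewer than $(n-1)^2/(2+2\sqrt3)$ measurements has it, although $2n-1$ measurements suffice for uniqueness. For Gaussian measurements, the property has a sharp threshold at $m=n^2/\sqrt{12}$. For coded diffraction patterns with real random masks, it requires a number of masks at least proportional to $n$.
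\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivations}

Let $n\ge2$ and let $A\in\R^{m\times n}$ have rows $a_1,\dots,a_m$. Real phase retrieval asks for a signal $\xb\in\R^n$, up to sign, given the intensities $y[r]=\ip{a_r,\xb}^2$. A standard approach is to run a descent method on
\begin{equation}\label{eq:f}
f(x)=\frac1{4m}\sum_{r=1}^m\big(\ip{a_r,x}^2-y[r]\big)^2 .
\end{equation}
Godeme, Fadili, Buet, Zerrad, Lequime and Amra \cite{GFB} showed that, for any injective $A$ and almost any initial point, mirror descent converges to a critical point of $f$ with a positive semidefinite Hessian. Whether that point is the signal depends on the landscape of $f$, and their deterministic theory leaves this question open.

An instrument is built once and then used on whatever object is placed in it. One would therefore like a condition on $A$ alone that makes the method work for all signals. We call a local minimizer of $f$ \emph{spurious} if it is not $\pm\xb$. We call $A$ \emph{universally benign} if $f$ has no spurious local minimizer for any $\xb\in\R^n$. This paper answers two questions:
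\begin{center}
\emph{Which matrices are universally benign, and how many rows must they have?}
\end{center}

\subsection{Prior work}

\paragraph*{Uniqueness and uniform recovery}
The corresponding questions for uniqueness were settled in \cite{BCE}. The intensities determine every signal exactly when $A$ has the complement property, and $2n-1$ generic rows suffice. Lower bounds on the product $Ap\odot Aq$ are the usual way to quantify stability \cite{BW,EM}. The convex program PhaseLift recovers all signals simultaneously from $O(n)$ Gaussian measurements \cite{CL}.

\paragraph*{Landscapes for random measurements}
Suppose that the signal is fixed before a Gaussian matrix is drawn. Sun, Qu and Wright \cite{SQW} excluded spurious local minimizers in the complex case for $m\gtrsim n\log^3n$. Cai, Huang, Li and Wang \cite{CHLW} did so in the real case for $m\gtrsim n\log n$. Local one-point convexity breaks down when $m=o(n\log n)$ \cite{LWW}. Linear sample sizes have been reached by changing the loss \cite{CHLW2} or by overparametrizing \cite{McRae}. The latter approach was recently extended to coded diffraction patterns (CDP) \cite{CJWX}.

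\paragraph*{Deterministic conditions}
In matrix sensing, a restricted isometry property (RIP) with a small constant excludes spurious local minimizers for all ground truths \cite{BNS,GJZ}. In rank one, the best possible constant is $1/2$ \cite{ZSL}. This means that \emph{some} operator beyond the threshold has a bad landscape, and it does not decide the question for a given operator. McRae \cite{McRae} gave a sufficient condition adapted to phase retrieval, which involves the signal.

For Gaussian phase retrieval, RIP and uniform concentration of the Hessian both require $m\gtrsim n^2$ \cite{SQW,McRae}. Indeed, $\frac1m\sum_r\ip{a_r,x}^4\ge\norm{a_1}^4/m$ at $x=a_1/\norm{a_1}$. This obstructs a method of proof, but does not by itself produce a spurious minimizer.

\paragraph*{Mirror descent}
The quartic kernel used below was introduced for quadratic inverse problems by Bolte, Sabach, Teboulle and Vaisbourd \cite{BSTV}. Avoidance of strict saddles for this scheme was proved in \cite{GFB}, building on \cite{Lee}. We use only the deterministic part of \cite{GFB}. The uniform Hessian estimate stated in its Appendix~B for $m\gtrsim n\log n$ conflicts with the observation above, and nothing here depends on it.

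\subsection{Contributions and relation to prior work}

Our main result, Theorem~\ref{thm:main}, states that
\[
A\text{ is universally benign}\quad\Longleftrightarrow\quad
\kappa(A):=\sup_{p,q\ne0}\frac{\norm{Ap}_4^2\,\norm{Aq}_4^2}{\norm{Ap\odot Aq}_2^2}\le 3+2\sqrt3 .
\]
The equivalence holds for each individual matrix, in every dimension. To our knowledge, the literature contains only sufficient conditions.

Sufficiency is proved by testing the optimality conditions on the plane spanned by the signal and the critical point, a familiar device \cite{SQW,CHLW,ZSL}. The main point is necessity. A bad point of a two-dimensional section is usually not even critical in $\R^n$, and there are $n-2$ further directions along which to escape from it. We show that none of them helps if the plane is spanned by a pair attaining $\kappa(A)$. First-order optimality of the pair makes the transverse gradient of $f$ vanish. Second-order optimality of the pair makes the transverse Hessian positive semidefinite. A small tilt of the signal then makes the whole Hessian positive definite.

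The criterion has three kinds of consequences. First, a qualitative property forces quantitative ones. A universally benign matrix satisfies an RIP with absolute constants in suitable coordinates, and has at least $0.183\,(n-1)^2$ rows (Corollary~\ref{cor:structure}). The quadratic sample size is thus imposed by the loss \eqref{eq:f} itself, however the rows are designed or weighted.

Second, the criterion decides when mirror descent recovers all signals from almost all initial points, except in the case of equality (Theorem~\ref{thm:md}). With any fixed margin, a normalized and perturbed version needs $O(\log^5n)$ steps to enter a regime of linear convergence at an absolute rate (Theorem~\ref{thm:fast}).

Third, the criterion can be evaluated. For Gaussian matrices with $m\gtrsim n^2$ we find $\kappa(A)=3+n^2/m+o(1)$, which gives the sharp threshold $m=n^2/\sqrt{12}\approx0.289\,n^2$ (Theorem~\ref{thm:gauss}). Hence the least size of a universally benign matrix has order exactly $n^2$. Finally, \cite{GFB} asks about uniform bounds for the CDP model. By a separate argument, we show that its landscape cannot be benign uniformly in the signal with $o(n)$ real masks (Theorem~\ref{thm:cdp}).

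The criterion concerns real measurement vectors, and our negative results concern signals that depend on $A$. They are therefore consistent with the fixed-signal guarantees cited above.

\subsection{Paper organization}

Section~\ref{sec:det} states the criterion and its deterministic consequences. Section~\ref{sec:rand} treats random measurements, and Section~\ref{sec:ex} works out examples. The longer proofs are in Appendices~\ref{app:det} and~\ref{app:rand}.

\section{Deterministic Phase Retrieval}\label{sec:det}

\paragraph*{Notations}
We write $\norm{\cdot}$ for the Euclidean norm and the induced operator norm, and $B(x,r)$ for a closed Euclidean ball. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue. We set
\[
[x_1x_2x_3x_4]=\frac1m\sum_{r=1}^m\prod_{i=1}^4\ip{a_r,x_i},\qquad N(x)=[x^4]^{1/4},\qquad \ks=3+2\sqrt3 .
\]
The bracket is symmetric and four-linear, so its content can be expanded like a commutative polynomial. For instance, $[(x^2-z^2)^2]=[(x+z)^2(x-z)^2]$. H\"older's inequality gives $|[x_1x_2x_3x_4]|\le\prod_iN(x_i)$. In this notation,
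\begin{equation}\label{eq:der}
f(x)=\tfrac14[(x^2-\xb^2)^2],\quad
\ip{\nabla f(x),h}=[(x^2-\xb^2)xh],\quad
\ip{\nabla^2f(x)h,k}=[(3x^2-\xb^2)hk].
\end{equation}

\subsection{A quartic condition number}

\begin{definition}\textbf{(Quartic condition number)}
We set $\kappa(A)=\infty$ if $[p^2q^2]=0$ for some nonzero $p,q$. Otherwise,
\begin{equation}\label{eq:kappa}
\kappa(A)=\max_{p,q\neq0}\frac{N(p)^2N(q)^2}{[p^2q^2]} .
\end{equation}
\end{definition}

Since $\ip{\nabla^2f(\xb)h,h}=2[\xb^2h^2]$, this number measures only the curvature of $f$ at the true signals, relative to $N$.

\begin{proposition}\label{prop:basic}\textbf{(Properties of $\kappa$)}
\begin{enumerate}
\item $\kappa(AM)=\kappa(A)$ for every invertible $M\in\R^{n\times n}$.
\item $\kappa(A)<\infty$ if and only if the intensities determine every signal up to sign. In that case $A$ is injective.
\item\label{it:norm} Suppose that $\kappa(A)<\infty$ and $\xb\ne0$. Put
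\[
s=\frac1m\sum_ry[r]^2,\qquad S=\Big(\frac1{ms}\sum_ry[r]\,a_ra_r^\top\Big)^{1/2}.
\]
In the variable $Sx$, the function $f/s$ is the objective for the matrix $s^{-1/4}AS^{-1}$ and the signal $S\xb$. This \emph{normalized} problem satisfies
\begin{equation}\label{eq:normalized}
N(\xb)=1,\qquad[\xb^2h^2]=\norm h^2,\qquad\norm h^2\le N(h)^2\le\kappa(A)\norm h^2\qquad(h\in\R^n).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Claim (i) is a change of variables. Claim (ii) follows from $4f(x)=[(x+\xb)^2(x-\xb)^2]$. For (iii), we have $s=N(\xb)^4$ and $\norm{Sh}^2=[\xb^2h^2]/s$. So $S$ is invertible and the two identities hold after normalization. The inequalities then follow from H\"older's inequality and \eqref{eq:kappa}.
\end{proof}

The normalization uses only $A$ and $y$.

\subsection{Mirror descent}

Let $\psi(x)=\frac14\norm x^4+\frac12\norm x^2$, so that $\nabla^2\psi(x)=(1+\norm x^2)\Id+2xx^\top$. Mirror descent with step-size $\gamma$ iterates the map
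\[
F(x)=(\nabla\psi)^{-1}\big(\nabla\psi(x)-\gamma\nabla f(x)\big),
\]
whose derivative is
\begin{equation}\label{eq:DF}
DF(x)=\nabla^2\psi(F(x))^{-1}\big(\nabla^2\psi(x)-\gamma\nabla^2f(x)\big).
\end{equation}
Put $L=3\max_{\norm x=1}N(x)^4$. By \eqref{eq:der}, $\ip{\nabla^2f(x)h,h}\le L\norm x^2\norm h^2$. Thus $\nabla^2f\preceq L\nabla^2\psi$ for every signal. We use the following known facts.

\begin{proposition}\label{prop:md}\textbf{(\cite[Section~4]{BSTV}, \cite[Section~2 and Appendix~A]{GFB})}
Let $A$ be injective and $0<\gamma<1/L$. Then
\begin{equation}\label{eq:descent}
f(F(x))\le f(x)-\tfrac12(\gamma^{-1}-L)\norm{F(x)-x}^2\qquad(x\in\R^n).
\end{equation}
Every sequence $F^k(x_0)$ converges to a critical point of $f$. The set of $x_0$ for which the limit is a strict saddle has Lebesgue measure zero.
\end{proposition}

Injectivity makes $f$ coercive, so the iterates are bounded. The cited proofs use $L$ only through the inequality $\nabla^2f\preceq L\nabla^2\psi$.

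For a bound on the number of steps, we add small random perturbations in the manner of \cite{Jin}.

\begin{algo}\label{alg}\textbf{(Normalized mirror descent with perturbations)}
The input is $A$, $y\neq0$ and an integer $K$.
\begin{enumerate}[label=\arabic*.]
\item Normalize the problem as in Proposition~\ref{prop:basic}\ref{it:norm}. Set $\gamma=1/128$ and $x=0$.
\item Perform $K^4$ rounds. In each round, add to $x$ an independent uniform vector from $B(0,K^{-5})$, and then replace $x$ by $F^K(x)$.
\item For $k\ge0$, output $F^k(x)$, expressed in the original variables, as $x_k$.
\end{enumerate}
\end{algo}

\subsection{The exact criterion}

\begin{theorem}\label{thm:main}
A matrix $A\in\R^{m\times n}$ is universally benign if and only if $\kappa(A)\le\ks$. More precisely:
\begin{enumerate}
\item If $\kappa(A)<\ks$, then for every signal, every critical point of $f$ other than $\pm\xb$ is a strict saddle.
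\item If $\kappa(A)=\ks$, then no signal has a spurious local minimizer. However, for some signal, $f$ has a critical point other than $\pm\xb$ with a positive semidefinite Hessian.
\item\label{it:bad} If $\ks<\kappa(A)<\infty$, then for all signals in a nonempty open set, $f$ has a local minimizer $x$ with $f(x)>0$ and $\nabla^2f(x)\succ0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pfmain}. The following corollary is proved in Section~\ref{sec:pfcor}.

\begin{corollary}\label{cor:structure}
Let $A\in\R^{m\times n}$.
\begin{enumerate}
\item $A$ is universally benign if and only if its restriction to every two-dimensional subspace is universally benign.
\item If $A$ is universally benign, there is an invertible $M$ such that, for all $x,z\in\R^n$,
\[
\ks^{-1}\norm{xx^\top-zz^\top}_F^2\le\frac1m\sum_r\big(\ip{a_r,Mx}^2-\ip{a_r,Mz}^2\big)^2\le2\ks^2\norm{xx^\top-zz^\top}_F^2 .
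\]
\item\label{it:lower} If $m\ge2$, then $\kappa(A)\ge1+(n-1)^2/(m-1)$. Every universally benign matrix therefore satisfies
\[
m\ge1+\frac{(n-1)^2}{2+2\sqrt3}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}\
\begin{itemize}
\item Rows may be rescaled, so least squares with any fixed positive weights is covered. Weights that depend on $y$ are not.
\item Let $\psi_0=\frac14\norm\cdot^4$ and suppose that $\sigma_0\nabla^2\psi_0\preceq\nabla^2(N^4/4)\preceq L_0\nabla^2\psi_0$. Then $3[p^2q^2]\ge\sigma_0\norm p^2\norm q^2$ and $N(p)^4\le L_0\norm p^4$, so $\kappa(A)\le3L_0/\sigma_0$. Relative smoothness and relative strong convexity, which give a local rate in \cite{GFB}, thus settle the global question when $L_0/\sigma_0<1+2/\sqrt3$.
\item The necessity of RIP does not extend to general quadratic measurements. The objective $\norm{xx^\top-\xb\xb^\top}_F^2+t(\norm x^2-\norm\xb^2)^2$ has no spurious local minimizer for any $t\ge0$, while its conditioning degenerates as $t\to\infty$. Our proof uses the full symmetry of the bracket, which comes from the measurements being real and of rank one.
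\end{itemize}
\end{remark}

\subsection{Deterministic recovery guarantees}

\begin{theorem}\label{thm:md}
Let $A\ne0$ and $0<\gamma<1/L$.
\begin{enumerate}
\item If $\kappa(A)<\ks$, then for every signal and almost every $x_0$, the iterates $F^k(x_0)$ converge to $\xb$ or $-\xb$.
\item If $\kappa(A)>\ks$, this conclusion is false. If moreover $\kappa(A)<\infty$, then for each signal in a nonempty open set, a nonempty open set of initial points leads to a spurious local minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim (i) combines Theorem~\ref{thm:main}(i) with Proposition~\ref{prop:md}. If $\kappa(A)=\infty$, two signals that differ by more than a sign produce the same iterates, so the conclusion fails for one of them. If $\ks<\kappa(A)<\infty$, let $x$ be given by Theorem~\ref{thm:main}\ref{it:bad}. Then $F(x)=x$ and $0\prec\gamma\nabla^2f(x)\prec\nabla^2\psi(x)$. By \eqref{eq:DF}, the spectrum of $DF(x)$ lies in $(0,1)$. Hence $x$ attracts a neighborhood of itself.
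\end{proof}

We do not determine the behavior of the iterates when $\kappa(A)=\ks$. Below this value, the cost of recovery depends on $A$ only through $n$ and the margin.

\begin{theorem}\label{thm:fast}
For each $\eps>0$ there is $C_\eps$ with the following property. Suppose that $\kappa(A)\le\ks-\eps$, $\xb\ne0$, $0<\delta\le1/2$ and $K\ge C_\eps\log(n/\delta)$. With probability at least $1-\delta$ over its perturbations, Algorithm~\ref{alg} satisfies
\[
\min_\pm\norm{A(x_k\pm\xb)}_4\le3\,(1-2^{-9})^k\,\norm{A\xb}_4\qquad\text{for all }k\ge0 .
\]
Computing $x_k$ takes $K^5+k$ mirror steps.
\end{theorem}

The proof is in Section~\ref{sec:pffast}. We have not optimized the constants or the power of $K$.

\section{Random Phase Retrieval}\label{sec:rand}

\subsection{Framework}

We consider the two models studied in \cite{GFB}.
\begin{enumerate}[label=(\arabic*)]
\item In the \emph{Gaussian model}, $A$ has independent $\mathcal N(0,1)$ entries.
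\item In the \emph{CDP model} \cite{CLS} with real masks, there are $m=nP$ measurements
\[
\Big|\sum_{\ell=0}^{n-1}\xb[\ell]\,d_p[\ell]\,e^{-2\pi\mathrm ij\ell/n}\Big|^2,\qquad0\le j<n,\quad1\le p\le P .
\]
The entries $d_p[\ell]$ are independent copies of a bounded real variable with mean $0$ and variance $1$. We write the measurements as $|a_r^*\xb|^2$ and use $|a_r^*x|^2$ in \eqref{eq:f}.
\end{enumerate}
Limits are taken as $n\to\infty$, with $m=m(n)$.

\subsection{Gaussian measurements}

\begin{theorem}\label{thm:gauss}
In the Gaussian model, if $m\ge cn^2$ for a fixed $c>0$, then
\begin{equation}\label{eq:gauss}
\kappa(A)-3-n^2/m\to0\quad\text{in probability.}
\end{equation}
For every fixed $\eps\in(0,1)$, the following statements hold with probability tending to one.
\begin{enumerate}
\item If $m\ge(1+\eps)n^2/\sqrt{12}$, then $\kappa(A)\le\ks-\eps$. Thus $A$ is universally benign, and Theorems~\ref{thm:md}(i) and~\ref{thm:fast} apply to every signal.
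\item If $m\le(1-\eps)n^2/\sqrt{12}$, then $\kappa(A)>\ks$. Thus $A$ is not universally benign, and Theorem~\ref{thm:md}(ii) applies.
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{itemize}
\item The threshold lies below $n(n+1)/2$, the number of rows needed to find $\xb\xb^\top$ by solving a linear system.
\item The least number of rows of a universally benign matrix lies between $0.183\,n^2$ and $0.289\,n^2$ for large $n$. We do not know the optimal constant.
\end{itemize}
\end{remark}

\begin{proof}
Below, $o(1)$ denotes a quantity that tends to zero in probability. Lemma~\ref{lem:gauss} gives $\kappa(A)\le3+n^2/m+o(1)$.

For the reverse inequality, take $p=a_1/\norm{a_1}$ and $q=a_2/\norm{a_2}$. Then $\ip{p,q}=o(1)$. The rows $r\ge3$ are independent of $(p,q)$. By Chebyshev's inequality, they contribute $3+o(1)$ to each of $[p^4]$ and $[q^4]$, and $1+o(1)$ to $[p^2q^2]$. The first two rows contribute at least $n^2/m+o(1)$ to each of $[p^4]$ and $[q^4]$. Their contribution to $[p^2q^2]$ is $(\norm{a_1}^4+\norm{a_2}^4)\ip{p,q}^2/m=o(1)$. This proves \eqref{eq:gauss}.

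Since $\ks=3+\sqrt{12}$ and $\sqrt{12}\,\eps/(1+\eps)>\eps$, claim (i) follows. Claim (ii) follows from \eqref{eq:gauss} when $m\ge n^2/10$, and from Corollary~\ref{cor:structure}\ref{it:lower} when $n\le m<n^2/10$. If $m<n$, then $\kappa(A)=\infty$.
\end{proof}

\subsection{CDP measurements}

If the Fourier transform is replaced by a real transform, such as the cosine or Walsh--Hadamard transform, Corollary~\ref{cor:structure} shows that any choice of real masks requires $P\ge0.183\,(n-2)$. Fourier rows are complex, so the criterion does not apply to them. The zero-frequency rows are real, however, and two of them suffice for a direct argument. We order the CDP rows so that $a_1=d_1$ and $a_2=d_2$.

\begin{theorem}\label{thm:cdp}
Consider the CDP model with $P\ge2$, or the Gaussian model with $m\ge n$. Fix a unit vector $w\in\R^n$ and $s\in(0,1]$. With probability at least $1-Cm/(n^2s^2)$, the objective for the signal
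\[
\xb=w+s\,(a_1+a_2)/\sqrt n
\]
has a spurious local minimizer. The constant $C$ depends only on the law of the entries.
\end{theorem}

\begin{remark}
With $s=1$, the CDP model is universally benign with probability at most $CP/n$. With polylogarithmically many masks, any given unit signal is, with probability tending to one, within distance $n^{-1/2+o(1)}$ of a signal that has a spurious local minimizer.
\end{remark}

\begin{proof}
Put $u_i=a_i/\sqrt n$ for $i=1,2$. In both models, each of the variables
\[
a_r^*w,\qquad a_r^*u_i-\sqrt n\,\mathbf 1_{r=i}\qquad(1\le r\le m,\ i=1,2)
\]
is a normalized sum of independent centered terms, and its fourth moment is at most $C$. For the nonzero frequencies of mask $i$, the centering uses $\sum_\ell e^{-2\pi\mathrm ij\ell/n}=0$.

Let $z=w+s(u_1-u_2)$. Then
\[
\big||a_r^*z|^2-|a_r^*\xb|^2\big|\le4s\,|a_r^*u_2|\,|a_r^*(w+su_1)| .
\]
By the Cauchy--Schwarz inequality, the right side has second moment at most $Cs^2$ for $r\ge3$, and at most $Cs^2n$ for $r=1,2$. Hence $\E f(z)\le Cs^2$.

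By the inequalities of Markov and Chebyshev, the following hold with the stated probability:
\begin{itemize}
\item $f(z)<s^4n^2/(64m)$;
\item $\ip{a_1,\xb}$, $\ip{a_2,\xb}$, $\ip{a_1,z}$ and $-\ip{a_2,z}$ are all at least $s\sqrt n/2$.
\end{itemize}
On this event, the cone $Q=\{x:\ip{a_1,x}\ge0\ge\ip{a_2,x}\}$ contains $z$ and neither of $\pm\xb$. On its boundary, one of the first two terms of $f$ already gives $f\ge s^4n^2/(64m)>f(z)$.

The function $f$ is a coercive function of $Ax$, and $A(Q)$ is a polyhedral cone, hence closed. So $f$ attains its minimum on $Q$. Any minimizer is interior to $Q$, and is therefore a spurious local minimizer.
\end{proof}

\section{Examples}\label{sec:ex}

Suppose that $N(x)^4=3\norm x^4+\norm{Bx}_4^4$ for some matrix $B$, and let $\beta=\max_{\norm x=1}\norm{Bx}_4^4$. For unit vectors $p,q$, polarization gives
\[
[p^2q^2]=1+2\ip{p,q}^2+\norm{Bp\odot Bq}^2\ge1 .
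\]
Hence $\kappa(A)\le3+\beta$. Equality holds if $\beta$ is attained at two orthogonal unit vectors with $Bp\odot Bq=0$.

\paragraph*{Designs}
If $\norm{Ax}_4^4$ is a positive multiple of $\norm x^4$, as for a spherical $4$-design, then $\kappa(A)=3$.

\paragraph*{Sums and differences of coordinates}
Let $n\ge4$, and let the rows of $A$ be the vectors $e_i\pm e_j$ with $i<j$. These measurements determine $\xb\xb^\top$ linearly. We have $\norm{Ax}_4^4=2\big(3\norm x^4+(n-4)\norm x_4^4\big)$, so $\kappa(A)=n-1$. The matrix is thus universally benign for $n\le7$ and not for $n\ge8$. For $n=8$ and $\xb=e_1+e_2$, substitution in \eqref{eq:der} shows that $\sqrt{3/5}\,(e_1-e_2)$ is a spurious local minimizer.

\paragraph*{Operator norms}
If $B$ is block diagonal with two equal blocks $B_0$, then $\kappa(A)=3+\norm{B_0}_{2\to4}^4$. So $A$ is universally benign exactly when $\norm{B_0}_{2\to4}^4\le2\sqrt3$. Computing the $2\to4$ norm is NP-hard \cite{BBH}, so one should not expect an equivalent criterion that is easy to evaluate for all matrices.

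\appendix

\section{Proofs for the Deterministic Case}\label{app:det}

We begin with one lemma for each direction of the criterion. The first is stated for abstract forms, because we will also apply it to a limit of brackets.

\begin{lemma}\label{lem:suff}
Let $[\,\cdot\,]$ be a symmetric four-linear form on $\R^n$ with $[p^2q^2]>0$ for all nonzero $p,q$. Define $N$, $f$ and $\kappa$ as in Section~\ref{sec:det}. Suppose that $x\ne\pm\xb$, $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$. Then $\kappa\ge\ks$. If $\kappa=\ks$, then $x$ is not a local minimizer.
\end{lemma}

\begin{proof}
If $\xb=0$, then $\ip{\nabla f(x),x}=[x^4]>0$, which is excluded. Scaling $x$ and $\xb$ together, we may therefore assume $N(\xb)=1$. Testing the gradient against $x$ and $\xb$ gives
\[
b:=[x^4]=[x^2\xb^2],\qquad c:=[x^3\xb]=[x\xb^3].
\]
Thus $1-b=4f(x)=[(x+\xb)^2(x-\xb)^2]>0$. Testing the Hessian against the same vectors gives
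\[
\begin{pmatrix}2b&2c\\2c&3b-1\end{pmatrix}\succeq0 .
\]
With $\rho=\sqrt b$, we obtain $1/\sqrt3\le\rho<1$ and $2c^2\le\rho^2(3\rho^2-1)$.

Put $p=x/\sqrt\rho+\xb$ and $q=x/\sqrt\rho-\xb$. Then $[p^2q^2]=2(1-\rho)>0$, and $[p^4]$, $[q^4]$ are the two numbers $2+6\rho\pm4c(1+\rho)\rho^{-3/2}$. Therefore
\[
[p^4][q^4]\ge4(1+3\rho)^2-\frac{8(3\rho^2-1)(1+\rho)^2}{\rho}
=\frac{4(1-\rho)(2+7\rho+9\rho^2+6\rho^3)}{\rho}.
\]
Dividing by $[p^2q^2]^2$ yields
\[
\kappa^2\ge\frac{2+7\rho+9\rho^2+6\rho^3}{\rho(1-\rho)} .
\]
On $[1/\sqrt3,1)$, the numerator is strictly increasing and the denominator is decreasing. At $\rho=1/\sqrt3$, the fraction equals $(1+3\rho)^2/(1-\rho)^2=\ks^2$. Hence $\kappa\ge\ks$.

If $\kappa=\ks$, then $b=1/3$ and so $c=0$. It follows that
\[
4f(\alpha x+\beta\xb)=\tfrac13\alpha^4+2\alpha^2\beta^2+\beta^4-\tfrac23\alpha^2-2\beta^2+1 .
\]
Along the curve $\alpha=\sqrt{1-3\beta^2}$, this equals $\frac23-2\beta^4$. So $x$ is not a local minimizer.
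\end{proof}

\begin{lemma}\label{lem:plane}\textbf{(The extremal plane)}
Suppose that $1<\kappa(A)<\infty$, and put $\rho=(\kappa(A)-1)/(\kappa(A)+3)$. There are linearly independent $u,v$ and a subspace $W$ with $\R^n=\spn(u,v)\oplus W$ such that:
\begin{enumerate}[label=(\alph*)]
\item $[u^4]=[v^4]=1$, $[u^2v^2]=\rho$ and $[u^3v]=[uv^3]=0$;
\item $[z_1z_2z_3h]=0$ for all $z_1,z_2,z_3\in\spn(u,v)$ and $h\in W$;
\item $[(3\rho u^2-v^2)h^2]-4[uvhk]+[(3\rho v^2-u^2)k^2]\ge0$ for all $h,k\in W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=1/\kappa(A)$, so that $\rho=(1-\lambda)/(1+3\lambda)$. Choose $p,q$ attaining \eqref{eq:kappa} with $N(p)=N(q)=1$. The function
\[
\Phi(p',q')=[p'^2q'^2]-\lambda N(p')^2N(q')^2
\]
is nonnegative, smooth near $(p,q)$, and zero at $(p,q)$. Its first derivatives vanish there, which reads
\begin{equation}\label{eq:first}
[pq^2h]=\lambda[p^3h],\qquad[p^2qh]=\lambda[q^3h]\qquad(h\in\R^n).
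\end{equation}
Taking $h=q$ in the first identity and $h=p$ in the second gives $[pq^3]=\lambda[p^3q]=\lambda^2[pq^3]$. Since $0<\lambda<1$, both $[pq^3]$ and $[p^3q]$ vanish.

The linear map $h\mapsto([p^3h],[q^3h])$ thus sends $p$ to $(1,0)$ and $q$ to $(0,1)$. Its kernel $W$ is a complement of the plane $\spn(p,q)$. By \eqref{eq:first}, all four of $[p^3h]$, $[p^2qh]$, $[pq^2h]$, $[q^3h]$ vanish for $h\in W$. Set
\[
\nu=(2+6\lambda)^{1/4},\qquad u=(p+q)/\nu,\qquad v=(p-q)/\nu .
\]
Then (b) holds, and (a) follows by expansion.

For $h',k'\in W$, we have $N(p+th')^2=1+3t^2[p^2h'^2]+O(t^3)$, and similarly for $q+tk'$. The coefficient of $t^2$ in $\Phi(p+th',q+tk')$ is nonnegative, so
\[
[(q^2-3\lambda p^2)h'^2]+4[pqh'k']+[(p^2-3\lambda q^2)k'^2]\ge0 .
\]
Substituting $h'=h+k$ and $k'=h-k$ gives
\[
(1-3\lambda)[(p^2+q^2)(h^2+k^2)]+4[pq(h^2-k^2)]-2(1+3\lambda)[(p^2-q^2)hk]\ge0 .
\]
Now $p^2+q^2=\nu^2(u^2+v^2)/2$, $4pq=\nu^2(u^2-v^2)$ and $p^2-q^2=\nu^2uv$. The left side is therefore $\nu^2(1+3\lambda)/2$ times the expression in (c).
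\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

If $\kappa(A)=\infty$, then $A$ is not universally benign by Proposition~\ref{prop:basic}(ii). Lemma~\ref{lem:suff} gives (i) and the first assertion of (ii). It remains to construct the critical points in (ii) and (iii).

Suppose that $\ks\le\kappa(A)<\infty$, and take $u,v,W,\rho$ from Lemma~\ref{lem:plane}. Then $1/\sqrt3\le\rho<1$, and $\rho=1/\sqrt3$ exactly when $\kappa(A)=\ks$. Consider the signal and the candidate point
\[
\xb=v+\omega u,\qquad x=\tau u+\zeta v .
\]

\paragraph*{Reduction to the plane}
By (b) and \eqref{eq:der}, the derivative of $f$ at $x$ vanishes on $W$, and the Hessian is block diagonal for the decomposition $\spn(u,v)\oplus W$. Write $x^2-\xb^2=\alpha_1u^2+2\alpha_2uv+\alpha_3v^2$, where
\[
\alpha_1=\tau^2-\omega^2,\qquad\alpha_2=\tau\zeta-\omega,\qquad\alpha_3=\zeta^2-1 .
\]
By (a), the point $x$ is critical if and only if
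\begin{equation}\label{eq:crit}
\tau(\alpha_1+\rho\alpha_3)+2\rho\zeta\alpha_2=0,\qquad\zeta(\rho\alpha_1+\alpha_3)+2\rho\tau\alpha_2=0 .
\end{equation}
Define three symmetric bilinear forms on $W$ by
\[
H_0(h,k)=[(3\rho u^2-v^2)hk],\qquad H_1(h,k)=[uvhk],\qquad H_2(h,k)=[u^2hk].
\]
The form $H_2$ is positive definite because $\kappa(A)<\infty$. The form $H_0$ is positive semidefinite by (c) with $k=0$.

If $H_0(h,h)=0$, replace $h$ by $th$ in (c) and let $t\to\pm\infty$. This gives $H_1(h,k)=0$ for all $k\in W$. Hence $H_1$ descends to the quotient $W/\ker H_0$, on which $H_0$ is positive definite. So there is a finite $C_A$ such that
\begin{equation}\label{eq:dom}
|H_1(h,h)|\le C_A\,H_0(h,h)\qquad(h\in W).
\end{equation}

\paragraph*{The symmetric signal}
For $\omega=0$, the pair $(\tau,\zeta)=(\sqrt\rho,0)$ solves \eqref{eq:crit}, and $f(x)=(1-\rho^2)/4>0$. The block of the Hessian on the plane is $\operatorname{diag}(2\rho,\,3\rho^2-1)$ in the basis $(u,v)$. The block on $W$ is $H_0$. Both are positive semidefinite, which completes (ii).

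\paragraph*{Tilting the signal}
Now let $\kappa(A)>\ks$, so that $3\rho^2>1$. The form $H_0$ may be singular, and we remove this degeneracy by taking $\omega>0$. The Jacobian of \eqref{eq:crit} with respect to $(\tau,\zeta)$ is the block of the Hessian on the plane, which is positive definite at $\omega=0$. The implicit function theorem gives a smooth solution $(\tau(\omega),\zeta(\omega))$ for small $\omega$. Along it, that block remains positive definite and $f(x)$ remains positive. Differentiating the second equation of \eqref{eq:crit} at $\omega=0$ gives
\[
(3\rho^2-1)\,\zeta'(0)=2\rho^{3/2}.
\]
Thus $\tau>0$ and $\zeta>0$ for small $\omega>0$.

Since $[v^2hk]=3\rho H_2(h,k)-H_0(h,k)$, the block of the Hessian on $W$ is
\begin{equation}\label{eq:block}
(1-3\zeta^2)H_0+(6\tau\zeta-2\omega)H_1+\mu H_2,\qquad\mu=3\tau^2-\omega^2+3\rho(3\zeta^2-1).
\end{equation}
By \eqref{eq:dom}, the sum of the first two terms is positive semidefinite for small $\omega$. The first equation of \eqref{eq:crit} says that $\alpha_1+\rho\alpha_3=-2\rho\zeta^2+2\rho\zeta\omega/\tau$. Therefore
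\[
\mu=3(\alpha_1+\rho\alpha_3)+2\omega^2+6\rho\zeta^2=2\omega^2+\frac{6\rho\zeta\omega}{\tau}>0 .
\]
So \eqref{eq:block} is positive definite. For small $\omega>0$, the point $x$ is thus critical, with $f(x)>0$ and $\nabla^2f(x)\succ0$. Applying the implicit function theorem to $\nabla f(x)=0$, with $\xb\in\R^n$ as the parameter, gives such a point for all nearby signals. This proves (iii).\qed

\subsection{Proof of Corollary~\ref{cor:structure}}\label{sec:pfcor}

\paragraph*{(i)} The number $\kappa(A)$ is the supremum of the condition numbers of the two-dimensional restrictions of $A$. Apply Theorem~\ref{thm:main} to $A$ and to each restriction.

\paragraph*{(ii)} Normalize with respect to any nonzero signal, that is, take $M=s^{-1/4}S^{-1}$. By \eqref{eq:kappa}, \eqref{eq:normalized} and H\"older's inequality, the bracket of $AM$ satisfies
\[
\ks^{-1}\norm p^2\norm q^2\le[p^2q^2]\le\ks^2\norm p^2\norm q^2 .
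\]
Take $p=x+z$ and $q=x-z$, and use $\norm{xx^\top-zz^\top}_F^2=\frac12\big(\norm p^2\norm q^2+\ip{p,q}^2\big)$.

\paragraph*{(iii)} That nearly Euclidean $n$-dimensional subspaces of $\ell_4^m$ require $m\gtrsim n^2$ is classical \cite{BDGJN,FLM}. We obtain the explicit bound from Lewis's position \cite{Lewis}.

We may assume $\kappa(A)<\infty$, so that $A$ is injective. We may also delete zero rows, which preserves $\kappa$ and strengthens the bound. The function $M\mapsto\sum_r\norm{M^\top a_r}^4$ attains its minimum on $\{\det M=1\}$. Let $b_r=M^\top a_r$ at a minimizer. Differentiating along $Me^{tB}$ with $\operatorname{tr}B=0$ shows that $\sum_r\norm{b_r}^2b_rb_r^\top$ is a multiple of $\Id$. After a change of variables, we thus have unit vectors $w_r$ and weights $c_r>0$ with
\[
[x_1x_2x_3x_4]=\sum_rc_r\prod_{i=1}^4\ip{w_r,x_i},\qquad\sum_rc_rw_rw_r^\top=\Id .
\]
In particular, $\sum_rc_r=n$ and $c_r\le1$. Moreover,
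\[
\sum_{r,s}c_rc_s[w_r^2w_s^2]=\sum_tc_t\Big(\sum_rc_r\ip{w_t,w_r}^2\Big)^2=n .
\]
By \eqref{eq:kappa}, this implies $n\kappa(A)\ge\big(\sum_rc_rN(w_r)^2\big)^2$.

Since $\sum_{t\ne r}c_t\ip{w_t,w_r}^2=1-c_r$, the Cauchy--Schwarz inequality gives
\[
N(w_r)^4\ge c_r+\frac{(1-c_r)^2}{n-c_r}=\frac{1+(n-2)c_r}{n-c_r}.
\]
The functions $c\sqrt{1+(n-2)c}$ and $(n-c)^{-1/2}$ are nonnegative, increasing and convex on $[0,1]$. Their product $g$ is therefore convex, and Jensen's inequality yields
\[
\kappa(A)\ge\frac{m^2g(n/m)^2}{n}=\frac{m+n(n-2)}{m-1}=1+\frac{(n-1)^2}{m-1}.
\]
The bound on $m$ now follows from Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:fast}}\label{sec:pffast}

We work in the normalized problem, where \eqref{eq:normalized} holds. The letter $C$ denotes absolute constants. We take $C_\eps$ large enough for every requirement below that $K$ be large.

\paragraph*{Dimension-free estimates}
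We have $L\le3\ks^2<126$. With $\gamma=1/128$, inequality \eqref{eq:descent} gives
\begin{equation}\label{eq:desc2}
f(F(x))\le f(x)-\norm{F(x)-x}^2 .
\end{equation}
Also $4f(x)=N(x)^4-2\norm x^2+1\ge(\norm x^2-1)^2$. Hence $f(0)=1/4$, and $\norm x\le2$ whenever $f(x)\le1/4$.

Since $|[x_1x_2x_3x_4]|\le\ks^2\prod_i\norm{x_i}$, the first three derivatives of $f$ have norm at most $C$ on $B(0,3)$. As $\nabla^2\psi\succeq\Id$, it follows from \eqref{eq:DF} that $F$ and $DF$ are $C$-Lipschitz on this ball.

At $\pm\xb$, we have $\norm\xb=1$ and $\nabla^2f=2\Id$. Thus $DF(\pm\xb)=\Id-\gamma(\Id+\xb\xb^\top)^{-1}$, which has norm $1-\gamma/2$. So there is an absolute $r_0\in(0,1)$ such that $\norm{DF}\le1-\gamma/4=1-2^{-9}$ on $B(\pm\xb,r_0)$. Let $U$ be the union of the two balls $B(\pm\xb,r_0/2)$. For large $K$, a round that starts in $U$ ends in $U$.

\paragraph*{A uniform strict saddle property}
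There is $\theta>0$, depending only on $\eps$, such that every $z\in B(0,2)\setminus U$ satisfies
\begin{equation}\label{eq:robust}
\norm{\nabla f(z)}\ge\theta\qquad\text{or}\qquad\lambda_{\min}(\nabla^2f(z))\le-\theta .
\end{equation}
Otherwise, take a sequence of counterexamples, of arbitrary sizes, with $\theta\to0$. Restrict each one to a plane containing $z$ and $\xb$, and identify that plane isometrically with $\R^2$. The brackets, the signals and the points $z$ are bounded, so they converge along a subsequence.

The limit form satisfies $N(h)\ge\norm h$ and $N(p)^2N(q)^2\le(\ks-\eps)[p^2q^2]$. The limit point differs from $\pm\xb$, is critical, and has a positive semidefinite Hessian. This contradicts Lemma~\ref{lem:suff}.

\paragraph*{One round}
We adapt the coupling argument of \cite{Jin}. Suppose that a round starts at $z\notin U$ with $f(z)\le1/4$. Call $w\in B(z,K^{-5})$ \emph{stuck} if $f(F^K(w))>f(z)-K^{-4}$. We bound the probability of drawing a stuck point, and may assume that one exists.

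For large $K$, we have $f(w)\le f(z)+K^{-4}$. If $w$ is stuck, \eqref{eq:desc2} shows that the squared lengths of its first $K$ steps sum to at most $2K^{-4}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:local}
\norm{F^k(w)-z}\le2K^{-3/2}\qquad(0\le k\le K).
\end{equation}
Consequently, $\norm{F(z)-z}\le CK^{-3/2}$. Since $\gamma\nabla f(z)=\nabla\psi(z)-\nabla\psi(F(z))$, we get $\norm{\nabla f(z)}<\theta$ for large $K$. So the second alternative in \eqref{eq:robust} holds.

Put $G=\nabla^2\psi(z)$, so that $\Id\preceq G\preceq13\,\Id$, and let $\norm h_G^2=\ip{h,Gh}$. The matrix $J=\Id-\gamma G^{-1}\nabla^2f(z)$ is self-adjoint for this inner product. Its spectrum is positive because $\gamma L<1$. Its operator norm for $\norm\cdot_G$ is therefore its largest eigenvalue $\Lambda$, and $\Lambda\ge1+\gamma\theta/13$. Let $e$ be a corresponding eigenvector. By \eqref{eq:DF}, on $B(z,2K^{-3/2})$ we have
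\[
\norm{DF-J}_G\le CK^{-3/2}\le\frac1{4K}.
\]
Let $w,w'$ be stuck points whose difference is parallel to $e$. By \eqref{eq:local} and the integral mean value formula, $F^K(w')-F^K(w)$ is obtained from $w'-w$ by applying $K$ matrices, each within $1/(4K)$ of $J$. Hence
\[
\norm{F^K(w')-F^K(w)}_G\ge\Big(2\Lambda^K-\big(\Lambda+\tfrac1{4K}\big)^K\Big)\norm{w'-w}_G\ge\tfrac12\Lambda^K\norm{w'-w}.
\]
By \eqref{eq:local}, the left side is at most $1/2$ for large $K$. So each line parallel to $e$ meets the stuck set in a set of diameter at most $\Lambda^{-K}$. The ratio of the volumes of the unit balls of $\R^{n-1}$ and $\R^n$ is at most $\sqrt n$. By Fubini's theorem, a stuck point is drawn with probability at most $\sqrt n\,K^5(1+\gamma\theta/13)^{-K}$.

\paragraph*{Conclusion}
Consider the rounds before the first one that starts in $U$. Until a stuck point is drawn, each of them lowers $f$ by at least $K^{-4}$, so the preceding estimate applies to the next one. The probability that one of these rounds draws a stuck point is thus at most
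\[
\sqrt n\,K^9(1+\gamma\theta/13)^{-K}\le\delta .
\]
Outside this event, some round starts in $U$, because $f(0)=1/4$ and $f\ge0$. The last round then ends in $U$. After $k$ further steps, the distance to $\{\pm\xb\}$ is at most $(1-2^{-9})^k$. The claim follows from $N(h)\le3\norm h$ and $N(\xb)=1$, since the normalization preserves ratios of values of $N$.\qed

\section{Proofs for Random Measurements}\label{app:rand}

The following lemma uses a standard splitting into bounded coordinates and a few large ones, as in \cite{ALPT}. We need to keep the leading constants.

\begin{lemma}\label{lem:gauss}
In the Gaussian model, let $m\ge cn^2$ and fix $\eta>0$. With probability tending to one, all unit vectors $p,q$ satisfy
\[
[p^2q^2]\ge1-\eta,\qquad[p^4]\le3+n^2/m+\eta .
\]
\end{lemma}

\begin{proof}
Let $R=(m/n)^{1/5}$. Since $m\ge cn^2$, we have $R\ge(cm)^{1/10}$, so $R/\log m\to\infty$.

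\emph{Large coordinates.} For a nonempty set $I$ of rows, let $A_I$ be the corresponding submatrix. The bound $\norm{A_I}\le\sqrt n+\sqrt{|I|}+t$ fails with probability at most $2e^{-t^2/2}$ \cite[Corollary~5.35]{Ver}. Take $t=2\sqrt{|I|\log m}$ and sum over $I$. With probability $1-O(1/m)$,
\begin{equation}\label{eq:sub}
\norm{A_I}\le\sqrt n+3\sqrt{|I|\log m}\qquad\text{for all }I .
\end{equation}
For a unit vector $p$, let $I=\{r:|\ip{a_r,p}|>R\}$. Then $\sqrt{|I|}\le\norm{A_I}/R$. So \eqref{eq:sub} gives $\norm{A_I}\le\sqrt n\,(1-3\sqrt{\log m}/R)^{-1}$. Uniformly in $p$, we obtain
\begin{equation}\label{eq:large}
\frac1m\sum_{r\in I}\ip{a_r,p}^4\le\frac{\norm{A_I}^4}{m}\le\frac{n^2}m+o(1).
\end{equation}

\emph{Bounded coordinates.} Let $\phi(t)=\min(t^2,R^2)$ and
\[
Z(p,q)=\frac1m\sum_r\phi(\ip{a_r,p})\,\phi(\ip{a_r,q}).
\]
For unit $p,q$, each product in this sum lies in $[0,R^4]$ and has second moment at most $105$. Its mean is $1+2\ip{p,q}^2+o(1)$, uniformly in $p,q$, because $R\to\infty$. By Bernstein's inequality,
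\[
\mathbb P\big(|Z(p,q)-\E Z(p,q)|>\eta/4\big)\le2e^{-c_\eta m/R^4}=2e^{-c_\eta nR}.
\]
The unit sphere has a $1/m$-net with at most $(3m)^n$ points. Since $R/\log m\to\infty$, a union bound covers all pairs from this net.

On the event \eqref{eq:sub}, the function $Z$ is Lipschitz in each argument with constant at most $2R^3\max_r\norm{a_r}=O(m^{3/5+1/4})=o(m)$. Hence, with probability tending to one,
\[
|Z(p,q)-1-2\ip{p,q}^2|\le\eta/2\qquad\text{for all unit }p,q .
\]
The first claim follows from $[p^2q^2]\ge Z(p,q)$. For the second, $[p^4]$ is at most $Z(p,p)$ plus the left side of \eqref{eq:large}.
\end{proof}

\end{document}
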